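# Classification of Bluff-Proof Algorithms for Noncooperative Selection of Generalized Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matsuo, Kume and Yamada proposed to select a generalized Nash equilibrium without a trusted center, by letting the players solve a second, upper-level variational game over the equilibrium set $\mathcal V$. We ask which other selections the players could reach, and whether the center has really disappeared. We consider all algorithms in which the players report the gradient $F$ of a strongly monotone upper-level game at profiles converging to the outcome, and in which no player can alter the outcome by misreporting for finitely many rounds. Suppose that no region of $\mathcal V$ is excluded in advance and that the players' dependence graph is strongly connected; a directed ring suffices. We prove that the attainable selections are exactly $F\mapsto\operatorname{zer}(F+B)$, where $B$ is a fixed maximally monotone operator whose domain is a dense subset of $\mathcal V$. This classification fails for every other graph. The upper-level variational equilibrium is the only unbiased selection in the list. However, a selection independent of each player's unit of cost exists if and only if $\mathcal V$ is a Cartesian product. The main tool is a gluing theorem for monotone games that preserves the dependence graph.

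## 1 Introduction

Nash [2] already distinguished games whose equilibria are interchangeable, which he called solvable, from games in which the players must somehow agree on one equilibrium. Shared constraints make the second situation common. Since Rosen [3], the usual response has been to refine the *generalized Nash equilibrium (GNE)* to the *variational GNE (v-GNE)* [4, 5]. If there are many v-GNEs, one can minimize a further function over them [6], but some center has to design that function. To dispense with the center, Matsuo, Kume and Yamada let the players play a second game.

**Problem 1.1 (Upper-level v-GNEP [1]).** Let $\mathcal I=\{1,\dots,m\}$ with $m\ge2$, and let $\mathcal H=\prod_{i\in\mathcal I}\mathcal H_i$ be a product of finite-dimensional real Hilbert spaces. Let $\mathcal V\subset\mathcal H$, the set of v-GNEs of a lower-level game, be nonempty, closed and convex. Player $i$ designs an upper-level cost $f_i:\mathcal H\to\mathbb R$, convex and differentiable in $x_i$. With $F=(\nabla_if_i)_{i\in\mathcal I}$,
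$$\text{find }x\in\mathcal V\text{ such that }(\forall y\in\mathcal V)\ \langle F(x),y-x\rangle\ge0.\tag{1}$$

If $F$ is Lipschitzian and strongly monotone, (1) has a unique solution, denoted by $v(F)$. It is an *upper-level GNE*: a point $x\in\mathcal V$ such that each $x_i$ minimizes $f_i(\cdot;x_{\smallsetminus i})$ over the slice $\{u:(u;x_{\smallsetminus i})\in\mathcal V\}$.

This property alone does not justify (1). If the lower-level costs are strictly convex in the players' own strategies, all slices are singletons, and *every* point of $\mathcal V$ is an upper-level GNE. The evidence given in [1, Sec. 4.2] that a selection takes place is of another kind: the algorithm reaches the same costs from different initial points. We turn this observation into a requirement.

> Which selections can be reached by a process whose outcome does not depend on its early history? Can any of them do without a center?

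**Definition 1.2 (Bluff-proof algorithm).** Let $\mathcal F$ be a class of upper-level games, each identified with its operator $F$. A *rule* is a map $s:\mathcal F\to\mathcal V$.

(i) In round $n\in\mathbb N$, an *algorithm* proposes a profile $q_n=\Phi_n(g_0,\dots,g_{n-1})\in\mathcal H$, and the players answer with a report $g_n\in\mathcal H$. The maps $\Phi_n$ are arbitrary and may depend on $\mathcal V$ and $\mathcal F$.

(ii) The algorithm *computes* $s$ if, for every $F\in\mathcal F$, the truthful reports $g_n=F(q_n)$ give $q_n\to s(F)$.

(iii) It is *bluff-proof* if, in addition, the following holds for all $n_0\in\mathbb N$ and all $F,F'\in\mathcal F$ that differ in only one player's component: the reports $g_n=F'(q_n)$ for $n<n_0$ and $g_n=F(q_n)$ for $n\ge n_0$ give $q_n\to s(F)$.

A rule is *bluff-proof* if some bluff-proof algorithm computes it, and *non-exclusive* if its range is dense in $\mathcal V$.

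An algorithm whose limit is the same from every internal state is bluff-proof. This includes the hybrid steepest descent method of [1] (Remark 2.3).

We answer both questions for strongly monotone games with a strongly connected dependence graph, such as the ring that underlies the cycles of [1, Sec. 3.3].

- Every non-exclusive bluff-proof rule adds one fixed maximally monotone operator to the players' game (Theorem 3.4). This operator is all that a center can contribute.
- The model (1) is the only unbiased bluff-proof rule. On other graphs, players can be given priority, subject to an order determined by the graph (Theorem 3.7).
- Unless $\mathcal V$ is a Cartesian product, under every non-exclusive bluff-proof rule some player can profit from multiplying its cost by, say, $1.01$ (Theorem 3.8). Someone must therefore fix a common unit of cost.

**Remark 1.3 (Earlier work).**

(i) (Algorithms). The papers [1, 7, 8] give methods for solving (1). The methods of [9, 10] reach non-variational GNEs, with an outcome that depends on the initialization. We know of no earlier converse that describes what all algorithms in such a class must compute.

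(ii) (Units). The dependence of the v-GNE on the scale of the costs is visible in Rosen's weights [3]. Hall et al. [11, 12] explain that its fairness presupposes comparable costs, and they propose selections based on fairness metrics. Theorem 3.8 extends the obstruction from the v-GNE to every non-exclusive bluff-proof rule, and identifies the sets $\mathcal V$ on which it occurs.

(iii) (Borrowed ideas). Lemma 3.1 yields a relative of Nagahisa's local independence axiom for Walrasian allocations [13]. Constraining a dynamic by comparing games that it cannot distinguish is the method of Hart and Mas-Colell [14]. The form of Theorem 3.4 recalls Roberts' theorem on affine maximizers [15].

Section 2 fixes the class of games and gives examples of bluff-proof algorithms. Section 3 presents the results. Section 4 illustrates them and their limits, and Section 5 concludes. The longer proofs are in the appendices.

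**Notation.** For $S\subset\mathcal I$, let $S^c=\mathcal I\setminus S$, let $1_S\in\mathbb R^m$ be the indicator vector of $S$, and let $x_S\in\mathcal H$ be $x$ with its components outside $S$ set to zero. For $r\in\mathbb R^m$, put $D_rx=(r_ix_i)_{i\in\mathcal I}$. A set $X$ *splits along* $S$ if $x_S+y_{S^c}\in X$ for all $x,y\in X$. Thus $X$ is a Cartesian product if and only if it splits along every $\{i\}$. The normal cone operator of $\mathcal V$ is $\partial\iota_{\mathcal V}$. We identify set-valued operators with their graphs, and singletons with their elements. "Near $x$" means on some neighborhood of $x$.

## 2 Preliminaries

### 2.1 Upper-level Games on a Dependence Graph

Let $\Gamma$ be a directed graph on $\mathcal I$, given by sets $\mathcal N_i\subset\mathcal I\setminus\{i\}$. Let $\mathcal F_\Gamma$ be the class of Lipschitzian, strongly monotone $F:\mathcal H\to\mathcal H$ such that, for every $i$,

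- $F_i(z)$ depends only on $z_i$ and $(z_j)_{j\in\mathcal N_i}$;
- $F_i(\cdot;z_{\smallsetminus i})$ is a gradient for every $z$.

These are upper-level games in the sense of Problem 1.1, and the complete graph imposes no restriction on dependence. Rules are defined on $\mathcal F_\Gamma$ unless stated otherwise. Every $\mathcal F_\Gamma$ contains $\mathrm{Id}-c$, the game in which player $i$ simply names an ideal strategy $c_i$.

A set $S\subset\mathcal I$ is *autonomous* if $\mathcal N_i\subset S$ for all $i\in S$. The graph is strongly connected if and only if $\mathcal I$ is the only nonempty autonomous set. Define
$$\mathcal R=\{r\in[0,\infty)^m: r_i\le r_j\text{ whenever }j\in\mathcal N_i\},$$
$$\mathcal K=\Bigl\{\sigma\in\mathbb R^m:\sum_{i\in S}\sigma_i>0\text{ for all nonempty autonomous }S\Bigr\}.$$
For $r\in\mathcal R$, the sets $S_t=\{i:r_i>t\}$ are autonomous and
$$r=\int_0^{\max_i r_i}1_{S_t}\,dt.\tag{2}$$
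If $S$ is autonomous and $F\in\mathcal F_\Gamma$ has modulus $\mu$, then comparing $x$ with $y_S+x_{S^c}$ gives
$$\langle F(x)-F(y),(x-y)_S\rangle\ge\mu\|(x-y)_S\|^2.\tag{3}$$

Throughout the paper, we assume that every player has something at stake.

**Assumption 2.1.** No component $x_i$ is constant on $\mathcal V$.

Call two points *separated* if they differ in every component. By Assumption 2.1, the points of $\mathcal V$ separated from each of finitely many given points form a relatively open, dense subset of $\mathcal V$. Indeed, the remaining points lie in finitely many proper affine subspaces of $\operatorname{aff}\mathcal V$.

### 2.2 Examples of Bluff-Proof Algorithms

**Proposition 2.2 (Forward-backward rules).** Let $B$ be maximally monotone with $\overline{\operatorname{dom}}\,B=\mathcal V$, and let $r\in\mathcal R$ have positive entries. Then $s(F)=\operatorname{zer}(D_rF+B)$ is a non-exclusive bluff-proof rule.

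*Proof.* By (2) and (3), $D_rF$ is strongly monotone. Let $\mu$ be its modulus, $L$ a Lipschitz constant, and $x=s(F)$ (see Fact A.1(ii)). With $\lambda_n=1/(n+1)$, use
$$q_{n+1}=(\mathrm{Id}+\lambda_nB)^{-1}(q_n-\lambda_nD_rg_n).$$
In each truthful round,
$$\|q_{n+1}-x\|^2\le(1-2\mu\lambda_n+L^2\lambda_n^2)\|q_n-x\|^2.$$
Hence $q_n\to x$, whatever happened in finitely many rounds. Finally, if $b\in B(y)$, then $s(\mathrm{Id}-y-D_r^{-1}b)=y$. So the range of $s$ is $\operatorname{dom}B$. ∎

**Remark 2.3 (The algorithm of [1] is bluff-proof).** Under the assumptions of [1, Thm. 3.6], the lower-level data define an operator $T$ with bounded range on a primal-dual space. Let $q_n$ be the primal part of $T\xi_n$, and let $\xi_{n+1}=T\xi_n-\lambda_{n+1}(F(q_n),0)$. For $F\in\mathcal F_\Gamma$, that theorem says that the primal part of $\xi_n$ tends to $v(F)$, for every initial point and all $\lambda_n\geq 0$ with $\lambda_n\to0$ and $\sum\lambda_n=\infty$. Since $(q_n)$ is bounded, also $q_n\to v(F)$. A bluff only changes the initial point and shifts the stepsizes.

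## 3 Classification of Bluff-Proof Selections

### 3.1 Locality and Gluing of Games

**Lemma 3.1 (Locality).** Let $s$ be bluff-proof. If $F,F'\in\mathcal F_\Gamma$ agree near $x=s(F)$, then $s(F')=x$.

*Proof.* Suppose first that $F$ and $F'$ differ in only one component. From some round $n_0$ on, the truthful run for $F$ stays in the set where $F=F'$. It is therefore also the run that reports $F$ before $n_0$ and $F'$ afterwards. Hence its limit $x$ equals $s(F')$.

In general, let $\mu$ be a common modulus of $F$ and $F'$, let $L$ be a Lipschitz constant of $F'-F$, and fix an integer $k_0>L/\mu$. For $\tau\in[0,1]^m$, put $F^\tau=F+D_\tau(F'-F)$. If all $\tau_i$ belong to $\{k/k_0,(k+1)/k_0\}$, then $F^\tau$ differs from a convex combination of $F$ and $F'$ by an $(L/k_0)$-Lipschitzian map. Thus $F^\tau\in\mathcal F_\Gamma$. Raise the entries of $\tau$ in turn by $1/k_0$, from $0$ to $1$. All the resulting games agree near $x$, so the first case applies at each step. ∎

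The necessity proofs below use the algorithm only through Lemma 3.1. To exploit it, we need a game that looks like one given game near one point and like another near a second point. General extension theorems for monotone operators do not suffice, since they preserve neither the dependence graph nor the gradient structure of each component.

**Theorem 3.2 (Gluing).** Let $F,F'\in\mathcal F_\Gamma$, and let $x,y\in\mathcal H$ be separated. There exists $F''\in\mathcal F_\Gamma$ that equals $F$ near $x$ and $F'$ near $y$ if and only if
$$\bigl(\langle F_i(x)-F_i'(y),x_i-y_i\rangle\bigr)_{i\in\mathcal I}\in\mathcal K.\tag{4}$$

*Proof.* See Appendix B. ∎

For a strongly connected graph, (4) is the single inequality $\langle F(x)-F'(y),x-y\rangle>0$. In this respect a directed ring is as flexible as the complete graph.

**Corollary 3.3.** Let $s$ be bluff-proof. If $x=s(F)$ and $y=s(F')$ are separated, then (4) fails.

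*Proof.* Otherwise Theorem 3.2 and Lemma 3.1 give $x=s(F'')=y$. ∎

### 3.2 The Center as a Maximally Monotone Operator

**Theorem 3.4 (Classification).**

(i) Let $\Gamma$ be strongly connected. A rule $s$ is non-exclusive and bluff-proof if and only if there is a maximally monotone $B$ with $\overline{\operatorname{dom}}\,B=\mathcal V$ such that
$$(\forall F\in\mathcal F_\Gamma)\quad s(F)=\operatorname{zer}(F+B).\tag{5}$$
The operator $B$ is unique, and its resolvent is $c\mapsto s(\mathrm{Id}-c)$.

(ii) If $\Gamma$ is not strongly connected, some non-exclusive bluff-proof rule is not of the form (5).

*Proof.* See Appendix C. ∎

The model (1) corresponds to $B=\partial\iota_{\mathcal V}$. A center that adds its own smooth convex cost $\varphi$ corresponds to $B=\partial\iota_{\mathcal V}+\nabla\varphi$. Although the algorithm is arbitrary, (i) shows that its outcome on all games is determined by its outcome on the games $\mathrm{Id}-c$.

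### 3.3 Unbiased Rules

**Definition 3.5 (Unbiased rule).** A rule $s$ is *unbiased* if, for all $y\in\mathcal V$ and $\varepsilon>0$, some $F\in\mathcal F_\Gamma$ satisfies $\|s(F)-y\|<\varepsilon$ and $\|F(s(F))\|<\varepsilon$.

In words, the players can obtain approximately any equilibrium without pushing against the rule. Each of the following conditions implies that $s$ is unbiased.

- (a) $s(\mathrm{Id}-y)=y$ for all $y\in\mathcal V$. That is, compatible ideal strategies are respected.
- (b) $s$ is non-exclusive, and $s(tF)=s(F)$ for all $F$ and $t>0$. (Let $t\to0$.)
- (c) $s$ is non-exclusive, $\mathcal V$ has nonempty interior, and $s(F)$ is always an upper-level GNE. (The operator $F$ vanishes at an interior GNE.)

**Lemma 3.6 (Splitting).** Let $B$ be maximally monotone, $S\subset\mathcal I$, $t>1$, and let $D$ multiply the components in $S$ by $t$. If $DB=B$, then $\overline{\operatorname{dom}}\,B$ splits along $S$.

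*Proof.* Let $(x,a),(y,b)\in B$. Since $D^kB=B$ for all $k\in\mathbb Z$,
$$t^k\langle a-b,(x-y)_S\rangle+\langle a-b,(x-y)_{S^c}\rangle\ge0 .$$
Letting $k\to\pm\infty$ shows that both inner products are nonnegative. As this holds for all pairs in $B$, the pair $(x_S+y_{S^c},a_S+b_{S^c})$ is monotonically related to every element of $B$. By maximality it belongs to $B$. So $\operatorname{dom}B$ splits along $S$, and so does its closure. ∎

**Theorem 3.7 (Unbiased bluff-proof rules).**

(i) Let $s$ be unbiased and bluff-proof. For every $F\in\mathcal F_\Gamma$, there is $r\in\mathcal R\setminus\{0\}$ such that $s(F)$ solves (1) with $D_rF$ in place of $F$.

(ii) For every $r\in\mathcal R$ with positive entries, $F\mapsto v(D_rF)$ is an unbiased bluff-proof rule whose values are upper-level GNEs.

(iii) If $\Gamma$ is strongly connected, $v$ is the only unbiased bluff-proof rule. If, instead, there is an autonomous set along which $\mathcal V$ does not split, then (ii) provides a rule different from $v$.

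*Proof.* (i) Put $x=s(F)$, and consider the convex set
$$Y=\{(\langle F_i(x),y_i-x_i\rangle)_{i\in\mathcal I}:y\in\mathcal V\}\ni0 .$$
Suppose that some $y\in\mathcal V$ gives a point of the open cone $-\mathcal K$. We may perturb $y$ so that it is separated from $x$. Choose $F'$ with $y'=s(F')$ close to $y$ and $F'(y')$ close to $0$. Then $x$ and $y'$ are separated and satisfy (4), contrary to Corollary 3.3. Hence $Y\cap(-\mathcal K)=\varnothing$.

By separation, some $r\ne0$ has a nonnegative inner product with every element of $Y$ and of $\overline{\mathcal K}$. The cone $\overline{\mathcal K}$ contains each $1_{\{i\}}$, and contains $1_{\{j\}}-1_{\{i\}}$ for $j\in\mathcal N_i$. Thus $r\in\mathcal R$. Nonnegativity on $Y$ is the required variational inequality.

(ii) Apply Proposition 2.2 with $B=\partial\iota_{\mathcal V}$. Condition (a) holds. Taking $y=(u;x_{\smallsetminus i})$ in the variational inequality gives the GNE property.

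(iii) For a strongly connected graph, $\mathcal R$ consists of constant vectors, so (i) gives $s=v$. For the second claim, let $S$ be the autonomous set and $r=1_{\mathcal I}+1_S$. Suppose that $v(D_rF)=v(F)$ for all $F$. Taking $F=\mathrm{Id}-x-b$ shows that $b\in\partial\iota_{\mathcal V}(x)$ if and only if $D_rb\in\partial\iota_{\mathcal V}(x)$. By Lemma 3.6, $\mathcal V$ splits along $S$, a contradiction. ∎

Thus the weight of a player cannot exceed the weights of the players on whom it depends. No symmetry among the players has been assumed.

### 3.4 Dependence on the Units of Cost

In Problem 1.1, each player designs its own cost, and $f_i$ and $tf_i$ express the same preferences. A selection with no center at all should not distinguish between them.

**Theorem 3.8 (A common unit is unavoidable).** Let $\Gamma$ be strongly connected.

(i) Let $s$ be non-exclusive and bluff-proof, let $t>1$, and suppose that $\mathcal V$ does not split along $\{i\}$. Then there is a game with costs $f_j(x)=\frac{w_j}2\|x_j-c_j\|^2$, $w_j>0$, in which player $i$ strictly lowers its true cost by declaring $tf_i$.

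(ii) Call $s$ *unit-free* if $s(D_rF)=s(F)$ whenever $r\in(0,\infty)^m$ and $F,D_rF\in\mathcal F_\Gamma$. A unit-free, non-exclusive, bluff-proof rule exists if and only if $\mathcal V$ is a Cartesian product. In that case it is unique and equals $v$.

*Proof.* (i) Write $s$ in the form (5). Let $\mathcal Q$ be the stated class of games, and let $D$ multiply the $i$-th component by $t$. Then $D\mathcal Q=\mathcal Q$.

Suppose that $s(DF)=s(F)$ on $\mathcal Q$. For $b\in B(x)$ and $F=\mathrm{Id}-x-b$, we get $s(D^{\pm1}F)=x$, that is, $D^{\pm1}b\in B(x)$. So $DB=B$, which contradicts Lemma 3.6.

Hence some $F\in\mathcal Q$ has $x'=s(DF)\ne x=s(F)$. The monotonicity of $B$ gives $\langle DF(x')-F(x),x'-x\rangle\le0$. Therefore
$$(t-1)\langle F_i(x'),x_i'-x_i\rangle\le-\langle F(x')-F(x),x'-x\rangle<0 .$$
By convexity, $f_i(x)\ge f_i(x')+\langle F_i(x'),x_i-x_i'\rangle>f_i(x')$.

(ii) Necessity follows from (i). If $\mathcal V$ is a product, (1) separates into one inequality for each player, so $v$ is unit-free. Uniqueness follows from condition (b) and Theorem 3.7(iii). ∎

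So the center can be removed completely exactly when the lower-level v-GNEs are interchangeable, the property by which Nash defined solvable games.

### 3.5 Weaker Requirements on the Algorithm

**Remark 3.9.**

(i) (Unprofitable bluffs). Suppose that $s(F)$ is always an upper-level GNE. Then it suffices to require that no convergent bluffed run be strictly profitable to the bluffing player, for any cost with that player's true partial gradient. Consider the first case of Lemma 3.1, with $y=s(F')$. The requirement gives $f_i'(y)\le f_i'(x)$ for every $f'_i$ with $\nabla_if_i'=F_i'$. Adding arbitrary linear functions of $z_{\smallsetminus i}$ to $f_i'$ forces $x_{\smallsetminus i}=y_{\smallsetminus i}$. Since $F'(x)=F(x)$, the point $x_i$ is the unique minimizer of $f_i'$ on this slice. Hence $x=y$.

(ii) (Randomization). Lemma 3.1 also holds for randomized algorithms if each convergence in Definition 1.2 is almost sure, with a deterministic rule $s$. Its proof uses countably many runs, so one can fix a seed that is good for all of them.

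Many algorithms, unlike that of [1], need a known bound on the Lipschitz constant of $F$. For the complete graph, a short argument shows that uniqueness then holds approximately.

**Proposition 3.10 (Known Lipschitz bound).** Let $\Gamma$ be complete. Let $s$ be bluff-proof on the games in $\mathcal F_\Gamma$ with Lipschitz constant less than $L$, and suppose that $s(F)=y$ whenever $y\in\mathcal V$ and $F(y)=0$. If $F$ is $L_0$-Lipschitzian with $L_0<L$, then
$$(\forall y\in\mathcal V)\quad\langle F(y),s(F)-y\rangle\le\frac{\|F(y)\|^2}{L-L_0}.$$

*Proof.* Put $x=s(F)$, $p=-F(y)$ and $\beta=\langle p,y-x\rangle$. If the bound fails, then $y\neq x$, and $\beta-\delta>\|p\|^2/(L-L_0)$ for some $\delta>0$. Define
$$F'(z)=F(z)+\frac{\max\{\langle p,z-x\rangle-\delta,0\}}{\beta-\delta}\,p .$$
The added term is the gradient of a convex function, has Lipschitz constant less than $L-L_0$, and vanishes near $x$. All games $F^\tau$ in the proof of Lemma 3.1 thus have Lipschitz constant less than $L$, and that proof gives $s(F')=x$. But $F'(y)=0$, so $s(F')=y$, a contradiction. ∎

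## 4 Examples

**Example 4.1 (Cycles).** Let all $\mathcal H_i$ be equal, and let $\mathcal N_i=\{i-1\}$ with the convention $0=m$. Consider
$$f_i(x)=\tfrac12\|x_i-x_{i-1}\|^2+\tfrac\eta2\|x_i-c_i\|^2,\qquad\eta>0.$$
For $\eta=0$, this is the cycle game of [1, Sec. 3.3]. Every bluff-proof algorithm that computes an unbiased rule on this ring must return the v-GNE of the game above. Suppose that the set of variational cycles, that is, of solutions of (1) for $\eta=0$, is nonempty. By Fact A.1(iii), the outcome tends as $\eta\downarrow0$ to the variational cycle nearest to $c$. Non-variational cycles therefore never arise as such limits.

If the single dependence of player $1$ on player $m$ is removed from $\Gamma$, all priorities $r_1\ge\dots\ge r_m>0$ become attainable.

**Example 4.2 (Exaggeration).** Let two players have the lower-level cost $\frac12(x_1+x_2-1)^2$ on $[0,1]^2$, so that $\mathcal V=\{x\ge0:x_1+x_2=1\}$. For $f_i=\frac12(x_i-1)^2$, the model (1) selects $(\frac12,\frac12)$. If player $1$ declares $tf_1$, it obtains $x_1=t/(1+t)$.

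By Theorem 3.8, no non-exclusive bluff-proof rule on the strongly monotone two-player games removes this incentive in all games. More generally, every player can profit in this way whenever the lower-level costs are strictly convex in the players' own strategies. The slices are then singletons, so $\mathcal V$ splits along no $\{i\}$. In contrast, $\mathcal V$ is a product in [1, Sec. 4.1], where no common unit is needed.

**Example 4.3 (Reports must be given near the outcome).** The rule $F\mapsto P_{\mathcal V}(\operatorname{zer}F)$, with $P_{\mathcal V}$ the metric projection, is unbiased and unit-free. In Example 4.2, it differs from $v$ when $t\neq1$. It can be approximated, regardless of finitely many false reports, by running unconstrained gradient steps and announcing $P_{\mathcal V}(q_n)$. Here the players report near a hypothetical profile, which need not be the outcome. Hence the requirement $q_n\to s(F)$ in Definition 1.2 cannot be dropped.

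## 5 Conclusions

For strongly monotone upper-level games on a strongly connected graph, we classified the non-exclusive selections that bluff-proof algorithms can reach. The upper-level v-GNEP of [1] is the only unbiased one. It still relies on an agreed unit of cost, and no rule in the class avoids this unless the equilibria are interchangeable.

For other graphs, Theorem 3.7 gives a necessary condition and a family of examples, but not a complete list. Selections among the multiple solutions of a merely monotone upper-level game are not classified here.

## Appendix A: Known Facts

**Fact A.1 ([16, Chaps. 20–23 and 25]).** Let $B:\mathcal H\to2^{\mathcal H}$ be monotone.

(i) (Minty). $B$ is maximally monotone if and only if $\operatorname{ran}(\mathrm{Id}+B)=\mathcal H$. In that case $(\mathrm{Id}+\lambda B)^{-1}$ is single-valued and nonexpansive for every $\lambda>0$.

(ii) The operator $\partial\iota_{\mathcal V}$ is maximally monotone. If $B$ is maximally monotone and $F:\mathcal H\to\mathcal H$ is continuous and monotone, then $F+B$ is maximally monotone. If $F$ is also strongly monotone, $F+B$ has exactly one zero.

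(iii) If $B$ is maximally monotone and has a zero, then $\operatorname{zer}(B+\eta(\mathrm{Id}-c))\to P_{\operatorname{zer}B}(c)$ as $\eta\downarrow0$.

## Appendix B: Proof of Theorem 3.2

We first match the two values by an affine game, and then insert the two given games locally.

**Lemma B.1 (Linear interpolation).** Let $d,p\in\mathcal H$ satisfy $d_i\ne0$ for all $i$ and $\sigma=(\langle p_i,d_i\rangle)_{i\in\mathcal I}\in\mathcal K$. Then some linear $M\in\mathcal F_\Gamma$ satisfies $Md=p$.

*Proof.* We claim that
$$\sigma=\delta+\sum_i\sum_{j\in\mathcal N_i}w_{ij}(1_{\{j\}}-1_{\{i\}})\quad\text{for some }\delta\in(0,\infty)^m,\ w_{ij}\ge0 .$$
Vectors of this form make up an open convex cone. If $\sigma$ is outside it, some $r\ne0$ is nonnegative on the closure of the cone and has $\langle r,\sigma\rangle\le0$. Then $r\in\mathcal R$, and (2) gives $\langle r,\sigma\rangle>0$, a contradiction.

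With the matrix units $E_{ij}$, put $P=\operatorname{diag}(\delta)+\sum w_{ij}(E_{ii}-2E_{ij}+E_{jj})$. An off-diagonal entry $P_{ij}$ vanishes unless $j\in\mathcal N_i$. Moreover,
$$P1_{\mathcal I}=\sigma,\qquad a^\top Pa=\sum\delta_ia_i^2+\sum w_{ij}(a_i-a_j)^2>0\quad(a\ne0).$$
Let $\ell_i(z)=\langle d_i,z_i\rangle/\|d_i\|^2$, and let $z_i^\perp=z_i-\ell_i(z)d_i$ be the part of $z_i$ orthogonal to $d_i$. Define
$$(Mz)_i=\bigl((P\ell(z))_i+\langle p_i^\perp,z_i\rangle\bigr)\frac{d_i}{\|d_i\|^2}+\ell_i(z)\,p_i^\perp+\tau z_i^\perp .$$
Then $Md=p$, the operator $M$ respects $\Gamma$, and its diagonal blocks are self-adjoint. Finally,
$$\langle Mz,z\rangle=\ell(z)^\top P\ell(z)+2\sum_i\ell_i(z)\langle p_i^\perp,z_i^\perp\rangle+\tau\sum_i\|z_i^\perp\|^2$$
is positive definite for large $\tau$. ∎

**Lemma B.2 (Local replacement).** Let $F,A\in\mathcal F_\Gamma$ satisfy $F(x)=A(x)$, and let $\rho>0$. There is $\widehat F\in\mathcal F_\Gamma$ that equals $F$ near $x$ and equals $A$ on $\{z:\|z_i-x_i\|\ge\rho\text{ for all }i\}$.

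*Proof.* After translating and subtracting a constant, we may assume $x=0$ and $F(0)=A(0)=0$. Let $\mu$ and $L$ be a common modulus and Lipschitz constant. Fix a smooth $\theta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$. For $0<\varepsilon<\rho/6$, put
$$\chi(u)=\theta(\|u\|/\varepsilon),\qquad\phi(z)=(\chi(z_j)z_j)_{j\in\mathcal I},\qquad\psi(z)=z-\phi(z).$$
Below, $\kappa$ denotes constants independent of $\varepsilon$. We have $\|\nabla\chi\|\le\kappa/\varepsilon$, $\|\nabla^2\chi\|\le\kappa/\varepsilon^2$ and $\|\phi\|\le\kappa\varepsilon$. The maps $\phi$ and $\psi$ are $\kappa$-Lipschitzian.

*Step 1: a transition with Lipschitz constant independent of $\varepsilon$.* Let $C=L^2/(2\mu)$ and $\nu_i(z)=\sum_{j\in\mathcal N_i}(1-\chi(z_j))$. Define
$$W_i^{\rm out}(z)=A_i(z_i;\psi(z)_{\smallsetminus i}),$$
$$W_i^{\rm in}(z)=F_i(z_i;\phi(z)_{\smallsetminus i})+A_i(0;\psi(z)_{\smallsetminus i})+C\nu_i(z)z_i .$$
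Both maps are gradients in $z_i$ and respect $\Gamma$, and $W_i^{\rm out}$ is $\kappa$-Lipschitzian.

On the strip $\{\|z_i\|\le4\varepsilon\}$, the difference $\Delta_i=W_i^{\rm in}-W_i^{\rm out}$ is $\kappa$-Lipschitzian and satisfies $\|\Delta_i\|\le\kappa\varepsilon$. Here we use $F(0)=0$, the bound $\|A_i(0;\cdot)-A_i(z_i;\cdot)\|\le4L\varepsilon$, and the fact that $\nu_i\le m$ is $(\kappa/\varepsilon)$-Lipschitzian. The potential
$$\pi_i(z)=\int_0^1\langle\Delta_i(tz_i;z_{\smallsetminus i}),z_i\rangle\,dt$$
satisfies $\nabla_i\pi_i=\Delta_i$. On the strip, it is $\kappa\varepsilon$-Lipschitzian and bounded by $\kappa\varepsilon^2$. Set
$$W_i=W_i^{\rm out}+\nabla_i\bigl(\chi(z_i)\pi_i\bigr)=W_i^{\rm out}+\chi(z_i)\Delta_i+\pi_i\nabla\chi(z_i).$$
The last two terms are $\kappa$-Lipschitzian on the strip and vanish for $\|z_i\|\ge3\varepsilon$. Hence $W=(W_i)_{i\in\mathcal I}$ has a Lipschitz constant $L_1$ independent of $\varepsilon$.

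Each $W_i$ is a gradient in $z_i$ and respects $\Gamma$. It equals $W_i^{\rm in}$ for $\|z_i\|\le2\varepsilon$ and $W_i^{\rm out}$ for $\|z_i\|\ge3\varepsilon$. In particular, $W=F$ if all $\|z_i\|\le2\varepsilon$, and $W=A$ if all $\|z_i\|\ge3\varepsilon$.

*Step 2: monotonicity can fail only through players in the transition zone.* Fix $\bar z\in\mathcal H$, and put
$$K=\{i:\|\bar z_i\|<2\varepsilon\},\qquad O=\{i:\|\bar z_i\|>3\varepsilon\},\qquad T=(K\cup O)^c .$$
Let $U$ be a product of small open balls about the points $\bar z_i$, on which the inequalities defining $K$ and $O$ persist and $\varepsilon<\|z_i\|<4\varepsilon$ for $i\in T$. On $U$,
$$W_i(z)=\begin{cases}A_i(\psi(z)),&i\in O,\\ F_i(\phi(z))+A_i(\psi(z))+C\nu_i(z)z_i,&i\in K.\end{cases}$$

Let $z,z'\in U$ and $h=z-z'$, and suppose first that $h_T=0$. Then
$$\phi(z)-\phi(z')=h_K,\qquad\psi(z)-\psi(z')=h_O,\qquad\nu_i(z)=\nu_i(z')\ge0.$$
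Let $J=\{i\in K:\mathcal N_i\cap O\ne\varnothing\}$. For $i\in J$, we have $\nu_i(z)\ge1$. For $i\in K\setminus J$, we have $A_i(\psi(z))=A_i(\psi(z'))$. Therefore
$$\langle W(z)-W(z'),h\rangle\ge\mu\|h_K\|^2+\mu\|h_O\|^2-L\|h_O\|\|h_J\|+C\|h_J\|^2\ge\tfrac\mu2\|h\|^2 .$$

For general $h$, pass through the point $z'+h_{T^c}\in U$ to obtain
$$\begin{aligned}\langle W(z)-W(z'),h\rangle&\ge\tfrac\mu2\|h_{T^c}\|^2-2L_1\|h_{T^c}\|\|h_T\|-L_1\|h_T\|^2\\&\ge\tfrac\mu4\|h\|^2-\Lambda\|h_T\|^2,\end{aligned}\tag{6}$$
where $\Lambda=\mu/4+L_1+4L_1^2/\mu$ is independent of $\varepsilon$.

*Step 3: a separable correction.* Fix a smooth nondecreasing $\omega:[0,\infty)\to[0,5]$ with $\omega=0$ on $[0,\frac12]$ and $\omega(t)=t$ on $[1,4]$. Put
$$\gamma(t)=\Lambda\varepsilon\,\omega(t/\varepsilon)\,\theta(3t/\rho).$$
Then $\gamma\ge0$, $\gamma(t)=\Lambda t$ on $[\varepsilon,4\varepsilon]$, and $\gamma$ vanishes outside $(\varepsilon/2,\rho)$. Since $\Lambda$ does not depend on $\varepsilon$, we can fix $\varepsilon$ so small that
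$$\gamma'\ge-15\Lambda\varepsilon\|\theta'\|_\infty/\rho\ge-\mu/8.$$
On each $\mathcal H_i$, the map $\Psi(u)=\gamma(\|u\|)u/\|u\|$, with $\Psi(0)=0$, is a smooth gradient with compact support. Its Jacobian has eigenvalues among $\gamma'(\|u\|)$ and $\gamma(\|u\|)/\|u\|$, all at least $-\mu/8$. Also, $\Psi(u)=\Lambda u$ for $\varepsilon\le\|u\|\le4\varepsilon$.

Define $\widehat F_i(z)=W_i(z)+\Psi(z_i)$. By (6), $\widehat F$ is $(\mu/8)$-strongly monotone on each neighborhood $U$. Subdividing segments shows that it is so on $\mathcal H$. Thus $\widehat F\in\mathcal F_\Gamma$. It equals $F$ if all $\|z_i\|\le\varepsilon/2$, and $A$ if all $\|z_i\|\ge\rho$. ∎

*Proof of Theorem 3.2.* Necessity follows from (3) applied to $F''$. Conversely, assume (4). By Lemma B.1, there is an affine $A\in\mathcal F_\Gamma$ with $A(x)=F(x)$ and $A(y)=F'(y)$. Choose $0<\rho<\min_i\|x_i-y_i\|$.

Lemma B.2 for $(F,A)$ at $x$ gives $\widehat F$, equal to $F$ near $x$ and to $A$ near $y$. In particular, $\widehat F(y)=F'(y)$. Lemma B.2 for $(F',\widehat F)$ at $y$ then gives $F''$, equal to $F'$ near $y$ and to $\widehat F$, hence to $F$, near $x$. ∎

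## Appendix C: Proof of Theorem 3.4

*Proof of (i).* Sufficiency is Proposition 2.2. For necessity, define
$$B=\{(s(F),-F(s(F))):F\in\mathcal F_\Gamma\}.$$
Its domain is the range of $s$, which is dense in $\mathcal V$. By Corollary 3.3 and strong connectivity,
$$\langle a-b,x-y\rangle\ge0\quad\text{for all }(x,a),(y,b)\in B\text{ with }x,y\text{ separated}.\tag{7}$$

We next remove the separation condition. Let $(x,a),(y,b)\in B$ be arbitrary, and put $w=(x+y)/2$. By density, there are finitely many $(u^k,c^k)\in B$ such that $\Sigma=\operatorname{conv}\{u^k\}$ has nonempty interior relative to $\operatorname{aff}\mathcal V$.

For $t\in(0,1)$, the set $(1-t)w+t\operatorname{ri}\Sigma$ is a nonempty, relatively open subset of $\mathcal V$. Hence there is $(z,c)\in B$ such that $z=(1-t)w+tu$ with $u\in\Sigma$, and $z$ is separated from $x$, $y$ and every $u^k$. By (7),
$$\langle c,u^k-z\rangle\le\langle c^k,u^k-z\rangle\le\kappa,$$
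where $\kappa$ is independent of $t$ because $z$ stays in a bounded set. Taking a convex combination gives $\langle c,u-z\rangle\le\kappa$. Since $z-w=\frac t{1-t}(u-z)$, two further applications of (7) yield
$$\langle a,x-z\rangle+\langle b,y-z\rangle\ge\langle c,x+y-2z\rangle=-2\langle c,z-w\rangle\ge-\frac{2\kappa t}{1-t}.$$
As $t\downarrow0$, we have $z\to w$, and so $\langle a-b,x-y\rangle\ge0$. Thus $B$ is monotone.

For any $c\in\mathcal H$, the point $x=s(\mathrm{Id}-c)$ satisfies $c-x\in B(x)$. By Fact A.1(i), $B$ is maximally monotone. By construction, $s(F)$ is a zero of $F+B$, and it is the only one. This proves (5). Taking $F=\mathrm{Id}-c$ in (5) determines the resolvent of $B$, hence $B$ itself.

*Proof of (ii).* Let $S\ne\mathcal I$ be a nonempty autonomous set, and let $r=1_{\mathcal I}+1_S\in\mathcal R$. Take separated $x,y\in\mathcal V$, put $d=x-y$, and define the skew linear operator
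$$Zz=\langle d_{S^c},z\rangle d_S-\langle d_S,z\rangle d_{S^c}.$$
By Proposition 2.2, $s(F)=\operatorname{zer}(D_rF+Z+\partial\iota_{\mathcal V})$ is non-exclusive and bluff-proof. For $z\in\mathcal V$, it selects $z$ in the game $\mathrm{Id}-z-D_r^{-1}Zz$. If (5) held, we would therefore have $D_r^{-1}Zz\in B(z)$ for all $z\in\mathcal V$. But
$$\langle D_r^{-1}Zd,d\rangle=-\tfrac12\|d_S\|^2\|d_{S^c}\|^2<0,$$
which contradicts the monotonicity of $B$. ∎
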